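# The Exact Price of Circularity in Adaptive Importance Sampling for Root Finding and Quantile Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An efficient importance sampler for a tail probability must be tuned to its threshold, and in quantile estimation the threshold is the unknown. Adaptive sampling resolves this circularity in the large-sample limit, where it matches an oracle that knows the root. We determine how many extra samples the circularity costs when the event is rare. Suppose a black-box sampler has relative second moment at most $K(t)$ at tail probability $e^{-t}$ and obeys a corresponding third-moment bound. As $p\to0$, the minimax number of calls needed to find a threshold with tail probability within a factor $1\pm\epsilon$ of $p$ is asymptotic to
$$\frac4\pi\int_0^{\log(1/p)}K(t)\,dt+\frac{(K(\log(1/p))-1)z^2}{\epsilon^2},$$
where $z$ is the normal critical value for the required confidence. The second term is the oracle's cost. The first is a sharp threshold, below which no procedure can guarantee even the right order of magnitude. Our optimal procedure needs no knowledge of $K$, no bounds on the root, and no continuity of the sampler in its threshold.

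## 1. Introduction

Many simulation problems ask for a threshold $\theta^*$ at which a decreasing expectation $f(\theta)$ takes a small prescribed value $p$. The leading case is an extreme quantile, where $f(\theta)=P(h(X)>\theta)$. Crude Monte Carlo needs on the order of $1/p$ samples for this task. In many models, importance sampling (IS) estimates $f(\theta)$ at any given $\theta$ with a sample size polynomial in $\log(1/f(\theta))$. But the sampler must be tuned to $\theta$, and the threshold of interest is unknown.

He, Jiang, Lam and Fu (2024) highlighted this circularity. They posed the task of converting a black-box sampler for the forward problem into an efficient method for the inverse problem. Their algorithms retune the sampler to the current root estimate. For fixed $p$ and growing sample size, they attain the asymptotic variance of an oracle that knows $\theta^*$. In that limit, the circularity costs nothing.

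The limit hides the samples spent on reaching the root, whose number grows as the event becomes rarer. We therefore ask: *what is the smallest number of additional calls that a black-box conversion must pay for not knowing the root?*

We find the answer, including its constant. For a sampler with relative second moment at most a constant $K\ge2$, it is
$$\frac4\pi K\log\frac1p .$$
If efficiency deteriorates with rarity, an integral replaces the product. This price is added to the oracle's cost and does not depend on the accuracy or the confidence level. It must be paid even when the black box is known up to a shift. We also show that the estimator of He et al., which pools all draws, can need arbitrarily many times the optimal budget, whatever rule selects its samplers.

The constant has a short explanation. On the scale $-\log f$, the overshoot above a threshold is standard exponential. By the Cauchy–Schwarz inequality, a sampler with relative second moment at most $K$ must produce a mean overshoot of at least
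$$\frac1K\Big(\int_0^\infty\sqrt x\,e^{-x}dx\Big)^2=\frac{\pi}{4K}$$
per call. Our upper bound sustains this speed without passing the root. Our lower bound shows that no use of the weights, extrapolation or bisection improves on it in the worst case.

Section 2 reviews related work. Section 3 defines the problem and states the main theorem. Section 4 presents the optimal procedure, and Section 5 the lower bounds. Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

## 2. Related Work

The closest work is He et al. (2024), from which we take the conversion problem and the oracle benchmark. References to its numbered results follow the 2021 arXiv version. Other adaptive IS methods for quantiles include Bardou et al. (2009) and Egloff and Leippold (2010). Aolaritei et al. (2025) attain the oracle variance in constrained convex optimization while also learning the sampler. These guarantees concern a fixed problem and a growing sample size.

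Lam and Meesena (2026) study sample size as rarity increases. They show that stochastic gradient descent with efficient adaptive IS can need exponentially many samples. They obtain subexponential complexity for smooth convex problems when the initial point is "safe", meaning at most as risky as the optimum on the exponential scale. Their setting is multidimensional, whereas ours is one-dimensional and monotone. Within it, we cover all procedures, start from the riskiest point, and identify the leading constant. Deo and Murthy (2021) obtain efficient quantile estimators by a different route, which uses structure in the loss and the input distribution.

Our procedure combines two known devices. The first is to move a single particle upward by sampling above its current level. With exact conditional sampling, its levels form a Poisson process (Guyader et al. 2011, Huber and Schott 2014, Walter 2015). The resulting quantile estimators have no likelihood ratios available and use on the order of $\log^2(1/p)/\epsilon^2$ draws. The second device is rejection control (Liu et al. 1998), which randomly discards draws of small weight. We use it to keep the particle below the root. Giving less weight to early adaptive draws is also a familiar idea (Owen and Zhou 2019).

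Sharp constants are known for noisy binary search over a finite list (Gretta and Price 2024). There the cost depends on the length of the list, which has no counterpart in our problem. As in the analysis of noisy search, our lower bound tracks a posterior distribution. To our knowledge, the minimax cost of black-box conversion has not been determined before.

## 3. Problem Setting and Motivation

Let $\nu$ be an unknown continuous distribution on $\mathbb R$, and write
$$f(\theta)=\nu((\theta,\infty)),\qquad \Lambda(\theta)=-\log f(\theta),\qquad L=\log(1/p).$$
We seek a root of $f(\theta)=p$. A *call* to the black box at $\theta\in[-\infty,\infty)$ returns a fresh pair $(Y,W)$, consisting of an output $Y\in[-\infty,\infty)$ and a weight $W\ge0$. We write $\mathbb E_\theta$ for expectation over this pair.

**Assumption 1 (Unbiasedness above the threshold).** For all $y\ge\theta$, we have $\mathbb E_\theta[W\mathbf 1\{Y>y\}]=f(y)$.

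Fix a constant $C\ge2$ and a nondecreasing, regularly varying function $K:[0,\infty)\to[2,\infty)$. Constants and the functions $2(1+t)^\beta$, $\beta>0$, are examples.

**Assumption 2 (Efficiency at the threshold).** Whenever $f(\theta)>0$,
$$\mathbb E_\theta[W^2\mathbf 1\{Y>\theta\}]\le K(\Lambda(\theta))f(\theta)^2,\qquad 
\mathbb E_\theta[W^3\mathbf 1\{Y>\theta\}]\le CK(\Lambda(\theta))^2f(\theta)^3 .$$

Let $\mathcal B$ be the class of black boxes satisfying both assumptions. The third-moment bound is used only for a normal approximation in the last stage of our procedure.

**Example 1 (Quantile estimation).** Let $f(\theta)=P(h(X)>\theta)$, and let $P_{I(\theta)}$ be the sampler tuned to $\theta$, with likelihood ratio $\ell(\cdot,I(\theta))$. A call draws $X\sim P_{I(\theta)}$ and returns $Y=h(X)$ and $W=\ell(X,I(\theta))$.

**Example 2 (Monotone root finding).** Let $f(\theta)=\mathbb E_P F(X,\theta)$ be continuous on $[\theta_0,\infty)$, where $F(x,\cdot)$ is right-continuous and decreases to zero. Stop-loss premiums and shortfall risk have this form. Scale $F$ so that $f(\theta_0)=1$, and treat smaller thresholds as $\theta_0$. Draw $X\sim P_{I(\theta)}$ and an independent uniform $U$, and return
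$$W=F(X,\theta)\ell(X,I(\theta)),\qquad Y=\inf\{y\ge\theta:F(X,y)\le UF(X,\theta)\}.$$
Given $X$ with $F(X,\theta)>0$, the event $Y>y$ has probability $F(X,y)/F(X,\theta)$ for $y\ge\theta$. Hence Assumption 1 holds, and Assumption 2 is a condition on the usual IS estimator of $f(\theta)$.

### 3.1. The Oracle Benchmark

We measure error by $f(\hat\theta)/p-1$, which does not depend on the scale of the thresholds. Let $K^*$ be the relative second moment at the root. By the delta method, Theorem 7 of He et al. gives, under its assumptions and for fixed $p$,
$$\sqrt n\,\big(f(\hat\theta_n)/p-1\big)\Rightarrow\mathcal N(0,K^*-1).$$
Fix $\delta\in(0,1)$, let $Z$ be standard normal, and define $z$ by $\mathbb P(|Z|>z)=\delta$. At the largest permitted value $K^*=K(L)$, this limit prescribes the sample size
$$V=\frac{(K(L)-1)z^2}{\epsilon^2}.$$

### 3.2. A Worst-Case Perspective on Sample Size

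A *procedure* chooses thresholds $\theta_1,\dots,\theta_n$ sequentially and then reports $\hat\theta=\theta_{n+1}$. Each choice may depend on all earlier pairs and on independent randomness. The procedure is *$(\epsilon,\delta)$-accurate* if
$$\mathbb P\big(|f(\hat\theta)/p-1|>\epsilon\big)\le\delta\quad\text{for every black box in }\mathcal B.$$
Let $N(p,\epsilon,\delta)$ be the smallest $n$ for which such a procedure exists, and put
$$A=\frac4\pi\int_0^LK(t)\,dt .$$

**Theorem 1 (Price of circularity).** *As $p\to0$, uniformly in $\epsilon\in(0,1/2]$,*
$$N(p,\epsilon,\delta)=(1+o(1))(A+V).$$

We use standard facts about regular variation (Bingham et al. 1987, Chapter 1). If $\beta\ge0$ is the index of $K$, then as $L\to\infty$,
$$\int_0^LK\sim\frac{LK(L)}{1+\beta},\qquad K(L+o(L))\sim K(L),\qquad K(L)=O(L^{\beta+1}).\tag{1}$$
Thus $A$ and $V$ are comparable when $\epsilon$ is of order $L^{-1/2}$. A conversion can match the oracle to first order, uniformly over $\mathcal B$, if and only if $\epsilon^2\log(1/p)\to0$.

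## 4. An Optimal Adaptive Procedure

### 4.1. Main Procedure

Fix $\tau>0$. A *step* from $\theta$ makes one call at $\theta$. If $Y>\theta$, the step moves to $Y$ with probability $\min(1,W/\tau)$. Otherwise it stays at $\theta$.

Given $m$ calls at one threshold $\theta$, their *empirical root for target $c$* is
$$\inf\{y\ge\theta:\hat f(y)\le c\},\qquad \hat f(y)=\frac1m\sum_{i=1}^mW_i\mathbf 1\{Y_i>y\}.$$

**Algorithm 1.** The inputs are the target $p$ and the budget $n$. Set
$$\omega=\log L,\qquad s=\lfloor n/\omega^2\rfloor,\qquad\tau=\omega np,\qquad\theta=-\infty.$$

1. *Climb.* Take steps in blocks of $s$. Stop after the first block that contains no move.
2. *Pilot.* Make $s$ calls at $\theta$. Replace $\theta$ by their empirical root for target $(1+2/\omega)p$.
3. *Estimate.* Make all remaining calls at $\theta$. Report their empirical root for target $p$.

If the budget runs out before Stage 3, report the current $\theta$.

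### 4.2. Theoretical Results

The first result shows that a step rarely lands in a set of small probability, yet advances at a guaranteed speed.

**Lemma 1.** *Consider a step from $\theta$ to $\theta'$, with $t=\Lambda(\theta)<\infty$, and let $K_\tau(t)=K(t)+\tau e^t$.*

*(i) For every Borel set $S$, $\ \mathbb P(\text{move},\ \theta'\in S)\le\nu(S)/\tau$.*

*(ii) For every measurable $\phi\ge0$,*
$$\mathbb E\big[\phi(\Lambda(\theta')-t)\mathbf 1\{\text{move}\}\big]\ge\frac1{K_\tau(t)}\Big(\int_0^\infty\sqrt{\phi(x)}\,e^{-x}dx\Big)^2 .$$

With $\tau=\omega np$, part (i) makes it unlikely that any of the $n$ steps passes the root. Part (ii) with $\phi(x)=x$ gives a speed of at least $\pi/(4K_\tau(t))$. The term $\tau e^t$ costs only $o(n)$ calls before the climb comes to rest, at a distance $O(\log\omega)$ below the target on the scale $\Lambda$.

**Theorem 2 (Oracle accuracy after $A$ calls).** *Fix $\eta,x>0$. As $p\to0$, uniformly over $n\ge(1+\eta)A$ and over $\mathcal B$, Algorithm 1 satisfies*
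$$\mathbb P\left(\Big|\frac{f(\hat\theta)}p-1\Big|>x\sqrt{\frac{K(L)-1}{n-A}}\right)\le\mathbb P(|Z|>x)+o(1).$$

This is the oracle's guarantee with $n-A$ samples in place of $n$. Since the algorithm does not use $K$, the bound holds for every admissible $K$ that the sampler satisfies.

## 5. Lower Bounds

### 5.1. A Slowest Efficient Sampler

Equality in the Cauchy–Schwarz argument of Section 1 requires overshoots with density
$$g(x)=e^{-x}/\sqrt{\pi x},\qquad x>0.$$
We discretize this sampler, so that its weights reveal little, and give it an unknown location $b\in[0,1]$.

Take $\Delta\in(0,1/10]$ and $a\in(0,1]$, and set $\rho=e^{-\Delta/a}$. For $j\ge0$, let $\nu$ spread mass $e^{-j\Delta}(1-e^{-\Delta})$ uniformly over the cell
$$S_j=[b-\rho^j,\ b-\rho^{j+1}).$$
When $a=1$, this is the uniform distribution on $[b-1,b]$. A threshold in $S_j$ has *label* $j$, and a threshold below $b-1$ has label $0$.

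A call with label $j$ is a *hit* with probability
$$\alpha_j=\frac{\pi e^{2\Delta}}{2K(j\Delta)}<1.$$
On a hit, draw $G$ with density $g$, set $l=j+\lfloor G/\Delta\rfloor$, and return
$$Y\sim\mathrm{Uniform}(S_l),\qquad W=\frac{\nu(S_l)}{\alpha_j\int_{(l-j)\Delta}^{(l-j+1)\Delta}g(x)\,dx}.$$
All other calls, including every call at $\theta\ge b$, return $(-\infty,0)$. We call this a *staircase box*.

**Lemma 2.** *Every staircase box belongs to $\mathcal B$.*

### 5.2. Theoretical Results

Define
$$J=\lfloor(L-\sqrt L)/\Delta\rfloor,\qquad T=[b-\rho^J,b),\qquad c_\rho=\Big(2+\frac1{1-\sqrt\rho}\Big)\Big(2+\frac1{1-\rho}\Big)^{1/2}.$$
The interval $T$ contains the root. The next lemma bounds how soon any procedure can reach it.

**Lemma 3.** *Fix $\Delta$, and allow $a$ to depend on $p$. Suppose that a constant $\kappa$ satisfies, for all $p$,*
$$e^{2\Delta}\Big(1+4a\,\frac{K(L)}{K(0)}\log c_\rho\Big)\le\kappa.\tag{2}$$
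*Let $k\le cA$ for a constant $c<1/\kappa$, and let $b$ be uniform on $[0,1]$. The probability that $T$ contains one of $\theta_1,\dots,\theta_{k+1},Y_1,\dots,Y_k$ tends to zero as $p\to0$, uniformly over procedures.*

In (2), the term $1$ accounts for the overshoots. The term proportional to $a$ bounds everything else that a procedure can learn.

**Theorem 3 (Failure below the threshold).** *Fix $\eta\in(0,1)$. For any procedures making $n\le(1-\eta)A$ calls,*
$$\inf_{\mathcal B}\ \mathbb P\big(0<f(\hat\theta)<e^{\sqrt L}p\big)\to0\qquad\text{as }p\to0.$$
*The infimum may be restricted to translates of one staircase box, which does not depend on $p$ when $K$ is constant. If $K$ is constant and $n\le A/23$, that box may be chosen with $\nu$ uniform.*

Thus a price of order $K\log(1/p)$ arises already for a uniform distribution with unknown location. The bound holds even though the procedure knows that the root lies in $[-1,1]$ and that $\theta=1$ is a safe start.

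Algorithm 1 discards the draws made during its climb. In contrast, Algorithm 3 of He et al., written for the upper tail, reports the pooled estimator
$$\hat\theta=\inf\Big\{y:\frac1n\sum_{i=1}^nW_i\mathbf 1\{Y_i>y\}\le p\Big\}.\tag{3}$$
Early draws count in the denominator but typically contribute no weight near the root.

**Proposition 1 (Cost of pooling).** *Fix $\epsilon\in(0,1/2]$. Under any rule for choosing thresholds, an $(\epsilon,\delta)$-accurate procedure that reports (3) needs*
$$n\ge(1-o(1))\frac{1+\epsilon}{\epsilon+\delta}\,A .$$

For fixed $\epsilon$, the optimal budget is asymptotic to $A$. At $\epsilon=\delta=0.05$, pooling therefore needs asymptotically at least $10.5$ times the optimum in the worst case.

## 6. Examples

**Normal, exponential and Pareto tails.** These are the three toy examples of He et al. For the standard normal distribution, with tail function $\bar\Phi$, shift the mean to $\theta\ge0$. The $j$th moment of the estimator is $e^{j(j-1)\theta^2/2}\bar\Phi(j\theta)$. For the unit exponential distribution, their sampler has rate $\alpha\sim1/\theta$, and the relative $j$th moment is
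$$\frac{e^{(j-1)\alpha\theta}}{\alpha^{j-1}(j-(j-1)\alpha)}.$$
In both cases, use the original distribution for $\theta\le0$. The Pareto example reduces to the exponential one by taking logarithms.

Assumption 2 then holds, for some $C$, with $K(t)\sim\sqrt{\pi t}$ in the normal case and $K(t)\sim et/2$ in the other two. Moreover, $K(L)\sim K^*$. Theorem 2 gives oracle accuracy as $p\to0$ once $n/L^{3/2}\to\infty$ and $n/L^2\to\infty$, respectively. These conditions are sufficient; a particular sampler may climb faster than the worst case.

**Unions of rare events.** Let $h=\max(h_1,\dots,h_d)$, with $d\ge2$ and $h(X)$ continuous. Choose $i$ with probability proportional to $P(h_i>\theta)$, and sample conditionally on $h_i>\theta$ (Owen et al. 2019). Then
$$W=\frac{\sum_iP(h_i>\theta)}{\#\{i:h_i(X)>\theta\}}\le d\,f(\theta),$$
so Assumption 2 holds with $K\equiv d$. This sampler never produces outputs below its threshold, so the unbiasedness on which the analysis of (3) rests is unavailable. Algorithm 1 nevertheless achieves $(\epsilon,\delta)$-accuracy with
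$$(1+o(1))\Big(\frac{4d}\pi\log\frac1p+\frac{(d-1)z^2}{\epsilon^2}\Big)$$
calls.

## 7. Conclusion

In black-box IS for monotone root finding, not knowing the root costs $(4/\pi)\int_0^{\log(1/p)}K(t)\,dt$ additional calls, to first order and in the worst case. A single climbing particle attains this cost, after which the remaining budget achieves oracle accuracy. The results are asymptotic, and $\omega$ was chosen for the proof rather than for performance at moderate $p$. We leave open the exact price for narrower classes of tails, where bisection may be faster, and for multidimensional roots.

## Appendix A. Proofs of the Upper Bound

### A.1. Proof of Lemma 1

Half-lines determine a finite measure, so Assumption 1 gives, for every measurable $\psi\ge0$,
$$\mathbb E_\theta[W\psi(Y)\mathbf 1\{Y>\theta\}]=\int_{(\theta,\infty)}\psi\,d\nu .$$
Part (i) follows because the move probability is at most $W/\tau$.

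Under $\nu$ conditioned on $(\theta,\infty)$, the variable $\Lambda(Y)-t$ is standard exponential. Write
$$W=\sqrt{W\max(W,\tau)}\,\sqrt{\min(1,W/\tau)}.$$
Taking $\psi=\sqrt{\phi(\Lambda-t)}$ and applying Cauchy–Schwarz gives
$$f(\theta)^2\Big(\int_0^\infty\sqrt{\phi(x)}\,e^{-x}dx\Big)^2\le\mathbb E_\theta[W\max(W,\tau)\mathbf 1\{Y>\theta\}]\ \mathbb E[\phi(\Lambda(\theta')-t)\mathbf 1\{\text{move}\}].$$
The first factor on the right is at most $K(t)f(\theta)^2+\tau f(\theta)=K_\tau(t)f(\theta)^2$. ∎

### A.2. Proof of Theorem 2

All estimates are uniform in $n$ and the black box, and $p$ is sufficiently small. By (1),
$$K(L)/n=O(1/L),\qquad n-A\ge\eta n/(1+\eta).\tag{A.1}$$
In particular, $\omega^jK(L)/n\to0$ for every fixed $j$. For the analysis, continue the climb indefinitely, and let $t_i$ be the value of $\Lambda$ after $i$ steps. Then $t_0=0$ and $t_i$ is nondecreasing. It is finite almost surely by Lemma 1(i).

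*Duration of the climb.* Fix $0<\gamma<\eta/(1+\eta)$, and set $k=\lceil A+\gamma n\rceil$ and $t^*=L-2\log\omega$. Note that $\tau e^{t^*}=n/\omega$. The numbers
$$v_M=\Big(\int_0^\infty\sqrt{\min(u,M)}\,e^{-u}du\Big)^2$$
increase to $\pi/4$ as $M\to\infty$. Choose constants $M,\lambda>0$ with $v_M(1-\lambda/2)\ge(\pi/4)(1-\gamma/4)$. Put
$$D_i=K_\tau(t_{i-1})\min(t_i-t_{i-1},M),\qquad B=M(K(L)+n/\omega)=o(n).$$

On $\{t_{i-1}<t^*\}$ we have $0\le D_i\le B$, and Lemma 1(ii) shows that the conditional mean of $D_i$ is at least $v_M$. By convexity, $e^{-\lambda D_i/B}\le1-(1-e^{-\lambda})D_i/B$. Successive conditioning therefore yields
$$\mathbb E\Big[\mathbf 1\{t_k<t^*\}\exp\Big(-\frac\lambda B\sum_{i\le k}D_i\Big)\Big]\le\exp\Big(-\frac\lambda B\,kv_M(1-\lambda/2)\Big).$$
Since $K_\tau$ is nondecreasing, on $\{t_k<t^*\}$ we have
$$\sum_{i\le k}D_i\le\int_0^{t^*}K_\tau\le\frac\pi4A+\frac n\omega .$$
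Also $(A+\gamma n)(1-\gamma/4)-A\ge\gamma n/2$, because $A+\gamma n\le2n$. Hence
$$\mathbb P(t_k<t^*)\le\exp\Big(-\frac\lambda B\Big(\frac{\pi\gamma n}8-\frac n\omega\Big)\Big)\to0 .$$

Once $t_i\ge t^*$, Lemma 1(i) bounds each move probability by $e^{-t^*}/\tau=\omega/n$. A later block then contains a move with probability at most $1/\omega$. So with probability $1-o(1)$, the climb ends within $k+2s$ calls, leaving $m\ge n-k-3s$ calls for Stage 3. As $\gamma$ is arbitrary, (A.1) gives, with probability $1-o(1)$,
$$m\ge(1-o(1))(n-A).\tag{A.2}$$

*Position after the climb.* The set $\{f<2p\}$ has $\nu$-measure $2p$. By Lemma 1(i), the first $n$ steps enter it with probability at most $2np/\tau=2/\omega$.

If a block starts where $f(\theta)>\omega^4p$, Lemma 1(ii) with $\phi\equiv1$ bounds its probability of containing no move by
$$\exp\Big(-\frac s{K(L)+n/\omega^3}\Big)\le e^{-\omega/2}.$$
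There are at most $2\omega^2$ blocks within the budget. Thus, with probability $1-o(1)$, the climb ends with
$$2p\le f(\theta)\le\omega^4p.\tag{A.3}$$

*The pilot.* If $\theta\le y_1\le y_2$ and $\hat f(y_1)>c\ge\hat f(y_2)$, the empirical root for target $c$ lies in $[y_1,y_2]$. Condition on a climb satisfying (A.3), and choose $y_1,y_2$ with $f(y_1)=(1+3/\omega)p$ and $f(y_2)=(1+1/\omega)p$. Each $\hat f(y_j)$ is unbiased, with variance at most $K(L)\omega^8p^2/s$. By Chebyshev's inequality, except with probability $2K(L)\omega^{10}/s=o(1)$, the pilot ends with
$$(1+1/\omega)p\le f(\theta)\le(1+3/\omega)p.\tag{A.4}$$

*The final estimate.* Condition on a history satisfying (A.2) and (A.4). Let
$$u=x\sqrt{(K(L)-1)/(n-A)}.$$
Then $u=O(L^{-1/2})$, so $u<1/\omega$, and there are points $y_\pm>\theta$ with $f(y_\pm)=(1\pm u)p$. The error exceeds $u$ only if $\hat f(y_+)\le p$ or $\hat f(y_-)>p$.

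For either sign, $\hat f(y_\pm)/p$ averages $m$ independent copies of $R=W\mathbf 1\{Y>y_\pm\}/p$. Its mean is $1\pm u$, and Assumption 2 gives
$$\sigma^2:=\operatorname{Var}R\le K(L)(1+3/\omega)^2-(1-u)^2=(1+o(1))(K(L)-1),$$
together with $\mathbb E|R-\mathbb ER|^3=O(K(L)^2)$.

If $\sigma^2\le K(L)L^{-1/6}$, Chebyshev's inequality bounds the one-sided failure probability by $O(L^{-1/6})$. Otherwise, the Berry–Esseen theorem bounds the error of the normal approximation by
$$\frac{\mathbb E|R-\mathbb ER|^3}{\sigma^3\sqrt m}=O(L^{-1/4}),$$
and $u\sqrt m/\sigma\ge(1-o(1))x$. In both cases the one-sided failure probability is at most $\mathbb P(Z>x)+o(1)$. Adding the two sides completes the proof. ∎

## Appendix B. Proofs of the Lower Bounds and the Main Theorem

### B.1. Proof of Lemma 2

At label $j$, the weight is the density of $\nu$ with respect to the law of $Y$ on $\bigcup_{l\ge j}S_l$. This gives Assumption 1, which is trivial for $\theta\ge b$.

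Since $\sqrt{\pi x}\,g(x)=e^{-x}$, on a hit
$$W=\alpha_j^{-1}e^{-j\Delta}\,\mathbb E[\sqrt{\pi G}\mid l].$$
Jensen's inequality, with $\mathbb EG=1/2$ and $\mathbb EG^{3/2}=\pi^{-1/2}$, gives
$$\mathbb E_\theta W^2\le\frac{\pi e^{-2j\Delta}}{2\alpha_j}=K(j\Delta)e^{-2(j+1)\Delta},\qquad
\mathbb E_\theta W^3\le\frac{\pi e^{-3j\Delta}}{\alpha_j^2}\le\frac4\pi K(j\Delta)^2e^{-3(j+1)\Delta}.$$
Assumption 2 follows because $e^{-(j+1)\Delta}\le f(\theta)\le e^{-j\Delta}$ and $K$ is nondecreasing. ∎

### B.2. Proof of Lemma 3

*Revealing extra information.* Generate each call as follows. Declare it *live* with probability $\alpha_0$, independently of everything else. A call that is not live returns $(-\infty,0)$. On a live call, reveal either that $\theta\ge b$ or the label $j$. In the latter case, declare a hit with probability $\alpha_j/\alpha_0$, and on a hit reveal $G$ and then $Y$.

Let $\mathcal G_i$ be generated by the procedure's randomness and by everything declared or revealed in the first $i$ calls. Then $\theta_{i+1}$ is $\mathcal G_i$-measurable. We show inductively that, given $\mathcal G_i$, the location $b$ is uniform on an interval. Denote its length by $d_i$, with $d_0=1$. The two declarations and $G$ are independent of $b$ given what precedes them, so only the label and $Y$ matter.

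*Effect of the label.* This revelation identifies the interval containing $b$ in the partition
$$(-\infty,\theta],\qquad(\theta+\rho,\infty),\qquad(\theta+\rho^{j+1},\theta+\rho^j]\quad(j\ge1).$$
The posterior remains uniform, and its length changes from $d=d_{i-1}$ to some $d'$. The mean of $\sqrt{d/d'}$ is the sum of $\sqrt{\text{length}/d}$ over the pieces of the old interval. Apart from at most two end pieces, their lengths are at most $d$ and are distinct terms of a geometric sequence with ratio $\rho$. Therefore, conditionally on the past,
$$\mathbb E\sqrt{d/d'}\le2+\frac1{1-\sqrt\rho}.\tag{B.1}$$
If the label is $j$, then $d'\le\rho^j$.

*Effect of the output.* Given $l$, put $\zeta=(1-\rho)\rho^l$. The residue of $Y$ modulo $\zeta$ is uniform and independent of $b$. Given this residue, $Y$ reveals exactly which cell of a lattice with spacing $\zeta$ contains $b$. The posterior again remains uniform. At most $d'/\zeta+2$ cells meet the current interval, so $\mathbb E[d'/d_i]\le d'/\zeta+2$. Thus, conditionally on everything revealed before $Y$,
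$$\mathbb E\,\frac{\min(d',\rho^l)}{d_i}\le2+\frac1{1-\rho}.\tag{B.2}$$

On a live call, define
$$\xi=\log\frac d{d'}+\mathbf 1\{\text{hit}\}\log\frac{\min(d',\rho^l)}{d_i}.$$
Both terms are nonnegative. By (B.1), (B.2) and Jensen's inequality, given $\mathcal G_{i-1}$ and that the call is live,
$$\mathbb Ee^{\xi/2}\le c_\rho,\qquad\text{and hence}\qquad\mathbb E\xi\le2\log c_\rho,\quad\mathbb E\xi^2\le8c_\rho.\tag{B.3}$$

*A potential.* Fix $\gamma\in(0,1/2)$, to be chosen below. There is a constant $t^\circ$ such that
$$K(v)\le K(u)e^{\gamma(1+v-u)}\qquad\text{for }v\ge t^\circ,\ 0\le u\le v.\tag{B.4}$$
Indeed, (1) gives $K(t+1)\le e^{\gamma/2}K(t)$ for all $t$ beyond some $u_0$. This proves (B.4) for $u\ge u_0$. It also gives $K(v)=O(e^{\gamma v/2})$, which covers $u<u_0$ when $v$ is large. Define
$$t_i=a\log(1/d_i),\qquad\Psi(t)=\int_0^tK(v)\mathbf 1\{t^\circ\le v\le L\}\,dv .$$

On a live call, the label raises $t_{i-1}$ to $t'=a\log(1/d')$, an increase of $a$ times the first term of $\xi$. On a hit, $t_i$ equals $\max(t',l\Delta)$ plus $a$ times the second term. Here $t'\ge j\Delta$ and $l\Delta\le j\Delta+G$. Since $\Psi$ is nondecreasing and $K(L)$-Lipschitz,
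$$\Psi(t_i)-\Psi(t_{i-1})\le D_i:=\mathbf 1\{\text{live}\}\,aK(L)\xi+\mathbf 1\{\text{hit}\}\big(\Psi(j\Delta+G)-\Psi(j\Delta)\big).$$
The last difference is at most $GK(L)$. By (B.4), it is also at most $GK(j\Delta)e^{\gamma(1+G)}$. Using (B.3) and $\alpha_jK(j\Delta)=\pi e^{2\Delta}/2$, we obtain
$$\mathbb E[D_i\mid\mathcal G_{i-1}]\le\frac\pi4e^{2\Delta}\Big(4a\frac{K(L)}{K(0)}\log c_\rho+2\,\mathbb E\big[Ge^{\gamma(1+G)}\big]\Big).$$
Fix $\kappa'\in(\kappa,1/c)$. Since $2\mathbb EG=1$, condition (2) makes the right side at most $\pi\kappa'/4$ for small enough $\gamma$.

Condition (2) also bounds $aK(L)$, and $a\le1$ bounds $c_\rho$. Multiplying the two bounds on the hit term therefore gives $\mathbb E[D_i^2\mid\mathcal G_{i-1}]=O(K(L))$.

*Conclusion.* The conditional means of $D_1,\dots,D_k$ sum to at most $c\kappa'\int_0^LK$, where $c\kappa'<1$. The centered sum is a martingale with variance $O(kK(L))=o(A^2)$. By (1), $\Psi(L-2\sqrt L)\sim\int_0^LK$. Chebyshev's inequality now gives
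$$\mathbb P(t_k>L-2\sqrt L)\to0 .$$

An output $Y_i\in T$ forces $t_i\ge J\Delta>L-2\sqrt L$, so the probability of such an output among the first $k$ tends to zero. On the event $t_{i-1}\le L-2\sqrt L$,
$$\mathbb P(\theta_i\in T\mid\mathcal G_{i-1})\le\rho^J/d_{i-1}=e^{-(J\Delta-t_{i-1})/a}\le e^{1-\sqrt L}.$$
Since $k$ is at most polynomial in $L$, a union bound over $i\le k+1$ finishes the proof. ∎

### B.3. Proof of Theorem 3

Take $a=\Delta K(0)/K(L)$. Then $\rho\le e^{-1}$ and $4\log c_\rho<9$, so (2) holds with $\kappa=e^{2\Delta}(1+9\Delta)$. Choose $\Delta$ so small that $(1-\eta)\kappa<1$. If $K$ is constant, these parameters do not depend on $p$.

By Lemma 3, the average over $b$ of $\mathbb P(\hat\theta\in T)$ tends to zero, and hence so does its infimum. Outside $T$, either $f=0$ or $f\ge e^{-J\Delta}\ge e^{\sqrt L}p$.

For the uniform case, take $a=1$ and $\Delta=1/10$. Then $c_\rho<80$, and (2) holds with $\kappa=22.7<23$. ∎

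### B.4. Proof of Proposition 1

Fix $\eta\in(0,1)$, let $k=\lfloor(1-\eta)A\rfloor$, and use the first family of Appendix B.3 with uniform $b$. Theorem 3 implies $n>k$ for small $p$.

Let $y\in T$ satisfy $f(y)=(1+\epsilon)p$. An error of at most $\epsilon$ requires $\hat\theta\ge y$, and hence $\sum_iW_i\mathbf 1\{Y_i\ge y\}\ge np$. By Lemma 3, the first $k$ terms vanish with probability $1-o(1)$. Given $b$ and the past, each later term has mean at most $f(y)$, whatever threshold is used. Markov's inequality gives
$$1-\delta\le o(1)+(1-k/n)(1+\epsilon).$$
Thus $k/n\le(\epsilon+\delta+o(1))/(1+\epsilon)$. Since $\eta$ is arbitrary, the result follows. ∎

### B.5. Proof of Theorem 1

Fix $\eta\in(0,1)$. For the upper bound, take $n=\lceil(1+\eta)(A+V)\rceil$ and $x=z\sqrt{1+\eta}$ in Theorem 2. Since $n-A\ge(1+\eta)V$, the error exceeds $\epsilon$ with probability at most $\mathbb P(|Z|>x)+o(1)$. This is less than $\delta$ for small $p$, uniformly in $\epsilon$.

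For the lower bound, suppose that along a sequence $p\to0$, with $\epsilon=\epsilon(p)\in(0,1/2]$, there are accurate procedures using $n\le(1-\eta)(A+V)$ calls. Put
$$k=\lfloor(1-\eta/2)A\rfloor,\qquad m=\lfloor(1-\eta)V\rfloor.$$
Theorem 3 gives $n>k$ eventually. It follows that $V\ge\eta A/2$, so $\epsilon\to0$ by (1). Also $n-k\le m$ eventually. We show that the procedures would estimate the bias of a coin too accurately from $m$ tosses.

*Hiding a coin in $T$.* Take the first family of Appendix B.3, with $\eta/2$ in place of $\eta$. Let $\mu=e^{-J\Delta}$ and $r_0=1/K(J\Delta)$. Split $T$ into its lower half $T_0$ and upper half $T_1$. For $r\in[r_0,1]$, modify $\nu$ by spreading mass $(1-r)\mu$ uniformly on $T_0$ and $r\mu$ uniformly on $T_1$. A draw from $\nu(\cdot\mid T)$ can then be made with one toss of a coin of bias $r$. Modify the calls at $\theta<b$ as follows.

- If $\theta$ is below $T$, proceed as before, but merge the cells with $l\ge J$ into the single cell $T$. A hit in $T$ returns $Y\sim\nu(\cdot\mid T)$ and $W=\mu\big/\big(\alpha_j\int_{(J-j)\Delta}^\infty g\big)$.
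- If $\theta\in T_0$, return $Y\sim\nu(\cdot\mid T)$ and $W=\mu$.
- If $\theta\in T_1$, toss the coin. On heads, return $Y$ uniform on $[\theta,b)$ and $W=w(\theta):=2\mu(b-\theta)/\rho^J$. On tails, return $(-\infty,0)$. In this case $f(\theta)=rw(\theta)$.

Assumption 1 holds in each case. In the first case, the Jensen bounds of Appendix B.1 remain valid with $\min(l,J)$ in place of $l$. In the other two, $W\le f(\theta)/r\le K(\Lambda(\theta))f(\theta)$, which gives Assumption 2. The modified box therefore belongs to $\mathcal B$.

Each call uses at most one toss and depends on $r$ only through that toss. Until a threshold or an output first lies in $T$, the modified box behaves like the original and uses no toss. By Lemma 3, when $b$ is uniform, the whole procedure uses at most $n-k\le m$ tosses with probability $1-o(1)$, uniformly in $r$.

*Identifying the coin.* Fix an integer $H$, and put
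$$r_i=r_0(1+2\epsilon+5\epsilon^2)^i,\qquad 0\le i\le H.$$
Eventually $r_H\le1$ and $r_0\mu\ge e^{\sqrt L}p/K(L)>2p$. When $r=r_i$, an error of at most $\epsilon$ therefore forces $\hat\theta\in T_1$ and
$$w(\hat\theta)\in\big[(1-\epsilon)p/r_i,\ (1+\epsilon)p/r_i\big].$$
These intervals are disjoint, since $1+2\epsilon+5\epsilon^2>(1+\epsilon)/(1-\epsilon)$. Given $m$ tosses, we can draw $b$, simulate the procedure, and read off $i$ from $w(\hat\theta)$, guessing if the tosses run out. For every $i$, this succeeds with probability at least $1-\delta-o(1)$.

Let $P_i$ be the binomial law with parameters $m$ and $r_i$. The number of heads is sufficient, so the success probabilities of any such rule sum to at most
$$\sum_j\max_iP_i(j)\le1+\sum_{i=1}^H\sum_j\big(P_i(j)-P_{i-1}(j)\big)^+ .$$
The likelihood ratios are monotone. Each inner sum therefore equals the largest gap between the two distribution functions.

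We have $mr_0(1-r_0)\to\infty$, and all $H+1$ variances are asymptotic to this quantity. In units of its square root, adjacent means differ by
$$(2+o(1))\,\epsilon\sqrt{\frac m{K(J\Delta)-1}}\ \longrightarrow\ 2z\sqrt{1-\eta},$$
where we used $K(J\Delta)\sim K(L)$. By the central limit theorem, each inner sum converges to $\mathbb P(|Z|\le z\sqrt{1-\eta})$. Consequently,
$$1-\delta\le\frac1{H+1}+\mathbb P\big(|Z|\le z\sqrt{1-\eta}\big).$$
The last probability is strictly below $1-\delta$, so this fails for large $H$. Hence $N(p,\epsilon,\delta)>(1-\eta)(A+V)$ for small $p$, uniformly in $\epsilon$. ∎
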